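# Rewards or Uncomputability: A Dichotomy for Unexploitable Policies in Context-Ordinal MDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Preference-based RL, social choice, maximal lotteries, Markov decision processes, computability

## Summary

A Context-Ordinal MDP compares two policies by running them in parallel and holding a discounted vote at every time step. Its global solution is a policy that loses no such election. We determine exactly which preferences guarantee that a program can execute such a policy.

If the preference margins are differences of rewards, a stationary policy suffices. For every other preference, there is a finite environment in which unexploitable policies exist but none is computable. Three strictly ranked outcomes are enough. Moreover, no terminating algorithm always selects the first action of a Condorcet winner, and the existence of a winner is undecidable. These results concern exact unexploitability, since small exploitability can be achieved efficiently.

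## Contribution(s)

1. Proving that reward differences are the only pairwise preferences for which every finite Context-Ordinal MDP has a computable unexploitable policy.
   **Context:** Anonymous (n.d.) shows that local dynamic programming can miss the global solution. We rule out every algorithm, on a single fixed instance.
2. Proving that no terminating algorithm is Condorcet consistent, and that the existence of a Condorcet winner is undecidable.
   **Context:** The finite-horizon problem is a bilinear game over occupancy measures (Wu et al., 2025). Comparing long-run occupancies gives a problem in P (Colaço Carr et al., 2026).
3. Constructing a stack of unbounded depth from two real variables and linear constraints, which verifies guesses about the future.
   **Context:** The push operation is a step of the Klee–Minty cube. We show that popping remains sound for all fractional solutions, which lets a priority argument run inside a convex game.

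## Abstract

We study the global election of a finite Context-Ordinal MDP, in which policies are compared through discounted, time-synchronized votes on their states. We prove a dichotomy for every pairwise preference and every rational discount factor in $(0,1)$. Either the preference is a difference of rewards and classical dynamic programming applies, or some finite two-action environment has no computable unexploitable policy. In the second case, every computable policy misses the required action probabilities by almost $1/2$ infinitely often. This case includes every ranking with three tiers and every Bradley–Terry model with three distinct scores. For the same preferences, Condorcet winners can be neither recognized nor found by a terminating algorithm.

## 1 Introduction

The Context-Ordinal MDP (CO-MDP) was introduced in *RL without Rewards* (Anonymous, n.d.), which we call the source paper, building on Gemp et al. (2026). It has two natural solutions. The local solution holds an election among actions at each state. The global solution holds one election among policies and returns a lottery that no policy defeats.

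The source paper shows that the two can disagree, even when states are ranked transitively, and concludes that tractability and global unexploitability are incompatible. Its examples establish this for one algorithm. They leave open whether a better algorithm could have both properties.

Recent results suggest that one could. Over a finite horizon, the global election is a bilinear game (Wu et al., 2025). When long-run state-action frequencies are compared, an exactly unexploitable stationary policy can be found in polynomial time (Colaço Carr et al., 2026). Discounted problems are usually no harder than either of these. We therefore ask: *For which preferences can an agent always execute an unexploitable policy?*

The answer is that the preferences must be reward differences. Any departure from that form, however small, allows a finite, fully observed environment in which every computable policy is defeated. The obstruction is stronger than hardness of planning, because even a designer with unlimited knowledge of the environment has no correct program to give the agent.

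We also examine the case that the source paper regards as safe, in which a Condorcet winner exists. The winner's first action can then be found, but no computable function bounds the time required.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An environment has a finite state set $\mathcal S$, finite action sets $\mathcal A(s)$, rational transition probabilities $P$, and an initial state $s_0$. A *policy* maps finite histories to distributions over actions. Two policies are *equivalent* if they induce the same distribution of trajectories.

A policy is *computable* if some algorithm, given a history and an integer $n$, returns its action probabilities to within $2^{-n}$. We impose no limit on time or memory. Every randomized program that returns an action with probability one defines a computable policy.

### 2.2 Preference Scales

A *preference scale* is a finite set $\mathcal O$ of outcomes with a margin $m:\mathcal O^2\to[-1,1]$ satisfying $m(o,o')=-m(o',o)$. The margin is the probability that $o$ is preferred minus the probability that $o'$ is preferred. We extend $m$ bilinearly to $\mathbb R^{\mathcal O}$.

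The scale is *cardinal* if $m(o,o')=r(o)-r(o')$ for some function $r$. Following Jiang et al. (2011), define the *curl* of a triple by
$$\kappa(o_1,o_2,o_3)=m(o_1,o_2)+m(o_2,o_3)+m(o_3,o_1).$$
A cardinal scale has zero curl. Conversely, if every curl vanishes, then $r=m(\cdot,o_3)$ represents the scale for any fixed $o_3$. Swapping two outcomes changes the sign of the curl, so every non-cardinal scale has a triple with $\kappa>0$.

Nonzero curl does not require a preference cycle. The ranking High $\succ$ Medium $\succ$ Low has curl $1$, whereas a ranking with two tiers is cardinal. Bradley–Terry margins $m(o,o')=\tanh\frac{r(o)-r(o')}2$ satisfy
$$\kappa=-m(o_1,o_2)\,m(o_2,o_3)\,m(o_3,o_1),$$
which is nonzero whenever the three scores are distinct.

## 3 The Global Election

### 3.1 Motivating Intuition: The Pile of Envelopes

Consider a player facing a referee who follows a fixed program. Sometimes the referee asks the player to seal a bit in an envelope and put it on a pile. At other times the referee removes the top envelope and announces which bit it should contain. Some envelopes are never removed.

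The announcements do not depend on the guesses, so a perfect player exists. However, one referee program defeats every computable player. It simulates all programs, keeps an envelope for each, and announces the opposite bit once it learns what that program guessed.

We build this game into a finite CO-MDP. The main difficulty is convexity. The election sees only finitely many probabilities at each time, and mixtures of unexploitable policies are unexploitable. The pile must therefore be stored in finitely many numbers, in such a way that a mixture of wrong guesses cannot pass as a right one.

### 3.2 Formal Problem Definition

A CO-MDP over $(\mathcal O,m)$ is an environment with a labeling $\omega:\mathcal S\to\mathcal O$ and a rational discount factor $\gamma\in(0,1)$. The margin between two policies is
$$M(\pi,\pi')=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\big[m(\omega(s_t),\omega(s'_t))\big],\tag{1}$$
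where $(s_t)$ and $(s'_t)$ are independent rollouts of $\pi$ and $\pi'$ from $s_0$.

A policy is **unexploitable** if $M(\pi,\pi')\ge0$ for all $\pi'$. These policies are the maximal lotteries (Fishburn, 1984) of the global election. A **Condorcet winner** is a deterministic policy with positive margin over every inequivalent policy.

Candidates may depend on time, as in Shani et al. (2024) and Wu et al. (2025). Restricting to deterministic stationary candidates would give a finite matrix game, but its winner would be protected only against those opponents. Only simple additional opponents matter here. If $\pi$ loses by $\Delta>0$ and $2\gamma^T<\Delta$, then it loses to a deterministic best response for the first $T$ steps, continued arbitrarily. Thus every exploitable policy loses to a finite automaton.

### 3.3 The Dichotomy

At a state $s$ with actions $\{0,1\}$, let $\pi_t(s)$ be the probability of action $1$ at time $t$, conditional on $s_t=s$.

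**Theorem 1 (Rewards or Uncomputability).** *Fix a preference scale and a rational $\gamma\in(0,1)$.*

*(a) If the scale is cardinal, every CO-MDP over it has a deterministic stationary unexploitable policy. For rational $m$, one can be found in polynomial time.*

*(b) Otherwise, some CO-MDP over it, with at most two actions per state, has unexploitable policies but no computable one.*

*More strongly, for each $\eta\in(0,\frac12)$, the CO-MDP in (b) can be chosen with a state $s^\dagger$ such that the following holds. For every computable $\pi$, there are infinitely many times $t$ at which every policy reaches $s^\dagger$ with positive probability and*
$$|\pi_t(s^\dagger)-\pi^*_t(s^\dagger)|\ge\tfrac12-\eta\quad\text{for every unexploitable }\pi^*.$$

The constant $1/2$ is optimal, because a fair coin is within $1/2$ of every policy. The construction depends on $m$ only through the choice of a triple with positive curl. The same environment therefore works after any sufficiently small perturbation of the preferences.

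The proof has four steps. Nonzero curl implements a large class of skew-symmetric games (Appendix A.1). These games can force every unexploitable policy to run a given program (A.2). Two real variables then store the pile (A.3), and a priority argument supplies the referee (A.4). Appendix A.5 assembles the pieces.

## 4 The Condorcet Barrier: Existence vs. Discovery

### 4.1 Finding a Winner

Theorem 1 concerns maximal lotteries. The next result applies to every voting rule that respects Condorcet winners.

**Theorem 2 (No Terminating Algorithm Is Condorcet Consistent).** *Fix a non-cardinal scale and a rational $\gamma\in(0,1)$. No algorithm halts on every CO-MDP with at most two actions per state and outputs the first action of the Condorcet winner whenever one exists.*

Promising that a winner exists does not permit a computable time bound either. An algorithm with such a bound could be stopped when the bound expires, contradicting the theorem.

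The source paper closes by asking how to pass from its regularized fixed point to the exact global optimum. For time-dependent candidates, Theorem 2 excludes every terminating procedure that would do so. In particular, no computable choice of temperature, truncation horizon and iteration count suffices.

Theorem 3 of the source paper asserts that local dynamic programming recovers a Condorcet winner. Its proof passes from the global margin of a one-step deviation to the local margin. That step can fail under stochastic transitions, as Appendix B shows.

### 4.2 Recognizing a Winner

**Theorem 3 (Undecidability of Condorcet Winners).** *Fix a non-cardinal scale and a rational $\gamma\in(0,1)$. It is undecidable whether a CO-MDP with at most two actions per state has a Condorcet winner. This holds even under the promise that either a Condorcet winner exists or every deterministic policy is exploitable.*

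Both theorems are proved in Appendix A.6.

## 5 What Practical Algorithms Can Still Do

The following facts mark the limits of our negative results. They follow from the occupancy formulation used by Wu et al. (2025), and are proved in Appendix A.7.

**Proposition 4 (Approximation and Search).** *Let $m$ be rational.*

1. *Every CO-MDP has an unexploitable time-dependent Markov policy.*
2. *A policy with $M(\pi,\pi')\ge-\varepsilon$ for all $\pi'$ can be found in time polynomial in the input size and $\log(1/\varepsilon)/(1-\gamma)$.*
3. *Some algorithm halts with the first action of the Condorcet winner whenever one exists. It may run forever otherwise.*

It is therefore easy to make the losing margin small. The impossible task is to guarantee closeness to a policy that never loses. In a classical discounted MDP, solving to polynomially many bits of accuracy identifies an optimal policy. Here no computable accuracy identifies even its first action.

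## 6 Related Work

Wu et al. (2025) study the finite-horizon version of (1) and find approximate equilibria by optimistic mirror descent. Colaço Carr et al. (2026) compare long-run occupancy measures in unichain MDPs, and prove that stationary policies suffice and that exact solution is in P. Their comparisons disregard when the two states were visited. Theorem 1 shows that neither conclusion extends to synchronized, discounted comparisons.

Games without computable optimal play go back to Rabin (1957), whose winning condition is given by a program. In repeated games, computable strategies can lack computable best responses (Nachbar & Zame, 1996; Dargaj & Simonsen, 2020), and there the opponent supplies the program. Our instance consists only of a finite transition table and three outcomes. Undecidability is known for partially observable planning (Madani et al., 2003) and for stability of linear model predictive control (Löfberg, 2026). Constraints on the state distribution of an MDP can require infinite memory (Akshay et al., 2023). Such results concern decision problems or memory, whereas Theorem 1 gives one instance on which every solution is uncomputable.

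We borrow several techniques. Using heavy discounting to make prescribed dynamics optimal is an idea of Boldrin & Montrucchio (1986). Our programs are counter machines (Minsky, 1967). Our push inequalities define the cube of Klee & Minty (1972), and Gärtner et al. (2013) showed that a planar shadow of this cube retains all its vertices. Our referee uses the finite-injury method of Friedberg (1957) and Muchnik (1956). The new ingredients are the simulation from an arbitrary nonzero curl and the soundness of the stack under nested pushes and pops.

## 7 Conclusion

**Why Rewards Are Special.** Under synchronized comparisons, reward differences are exactly the preferences that always admit an executable unexploitable policy. Transitive preferences and latent Bradley–Terry scores do not give this guarantee.

**What to Ask of an Algorithm.** Small exploitability is an attainable goal. Convergence to an optimal policy at a computable rate is not attainable in general, because the limit would be computable.

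Our constructions use stochastic transitions with exactly tuned probabilities, and the margins at stake are very small. Whether the phenomenon persists for deterministic or generically perturbed transitions remains open.

## A Proofs of Main Results

In A.1–A.6, fix $\gamma$ and, for a non-cardinal scale, outcomes $o_1,o_2,o_3$ with curl $\kappa>0$. Let $e_1,e_2,e_3\in\mathbb R^{\mathcal O}$ be their unit vectors.

### A.1 Implementing Wedge Games

A *strategy* is a sequence $z=(\xi,z_0,z_1,\dots)$ with $\xi\in[0,1]$ and $z_k\in[0,1]^n$. Set $z_{-1}=0$. Its features in round $k$ are
$$\phi_k=\Big(1,\ \xi,\ z_k,\ z_{k-1},\ \sum_{l\le k-2}z_l\Big).$$
A *wedge game* is specified by pairs $(f_j,g_j)_{j=1}^J$ of rational linear forms in the features. At discount $\delta\in(0,1)$, its payoff is
$$G(z,z')=\sum_{k\ge0}\delta^k\sum_{j=1}^J\big[f_j(\phi_k)g_j(\phi'_k)-g_j(\phi_k)f_j(\phi'_k)\big].\tag{2}$$
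Features grow at most linearly, so the series converges absolutely. The payoff is skew-symmetric and affine in each argument. A strategy is *unexploitable* if its payoff against every strategy is nonnegative. It is *strict* if its payoff against every other strategy is positive.

**Lemma 5 (Simulation).** *Given a wedge game and a rational $\delta_0>0$, one can construct a CO-MDP with at most two actions per state and a surjection $\pi\mapsto z(\pi)$ from policies to strategies such that*
$$M(\pi,\pi')=C\,G(z(\pi),z(\pi'))$$
*for some $C>0$ and some discount $\delta\le\delta_0$. Here $\xi$ is the probability of action $1$ at $s_0$. Deterministic policies give binary strategies, and all policies giving the same binary strategy are equivalent to one deterministic policy.*

*Proof.* Set $L=2J+1$ and $\beta=1/(n+3)$. Choose a positive rational $\alpha\le\min\{\delta_0,1/(n+1)\}$. Round $k$ consists of phases $h=0,\dots,2J$, occurring at times $1+kL+h$.

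**States.** Besides $s_0$ and an absorbing state, each state records a type, a phase and a label. The types are *source*, *choice*$_i$ for $1\le i\le n$, and the *token* types
$$\textit{const},\quad\textit{init},\quad\textit{cur}_i,\quad\textit{prev}_i,\quad\textit{old}_i,\quad\textit{blank}.$$
The non-blank token types correspond, in order, to the coordinates of $\phi_k$. Only $s_0$ and the choice states have two actions. All other states have one.

**Transitions.**

- From $s_0$, enter phase $0$ with type *source*, *const* or *choice*$_i$, each with probability $\beta$. With the remaining probability $\beta$, enter with type *init* under action $1$ and *blank* under action $0$.
- Within a round, the phase advances and the type is preserved. The exception is *choice*$_i$, which becomes *cur*$_i$ under action $1$ and *blank* under action $0$.
- Between rounds, *source* moves to each of *source*, *choice*$_1,\dots,$ *choice*$_n$ with probability $\alpha$. A token survives with probability $\alpha$. On survival, *cur*$_i$ becomes *prev*$_i$, *prev*$_i$ becomes *old*$_i$, and other types are preserved. All remaining probability goes to the absorbing state.

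**Labels.** Every state has label $o_3$, except for tokens in phases $h\ge1$. Let $f_j[\tau]$ and $g_j[\tau]$ be the coefficients of the feature corresponding to token type $\tau$, taken to be zero for *blank*. On entering phase $2j-1$ or $2j$, a token draws a fresh label from
$$\tfrac13(e_1+e_2+e_3)+\rho\,\theta\gamma^{-j}\big(f_j[\tau](e_1-e_3)+g_j[\tau](e_2-e_3)\big).$$
Here $\rho=-\gamma$ in phase $2j-1$ and $\rho=1$ in phase $2j$. The rational $\theta>0$ is small enough that these vectors are all distributions.

**Strategies.** Every policy reaches *choice*$_i$ in round $k$ with probability $\beta\alpha^k$. Let $z_{k,i}$ be its conditional probability of action $1$ there. Every strategy is realized by a Markov policy. Given the first action, exactly one history leads to that state in that round, so deterministic policies give binary strategies. Conversely, a binary strategy determines every action almost surely.

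**Margins.** By induction on $k$, non-blank token type $\tau$ has probability $\beta\alpha^k\phi_k[\tau]$ during the nonzero phases of round $k$. The total probability of tokens, including blanks, does not depend on the policy. Hence the label distribution in phases $2j-1$ and $2j$ is $\bar\mu_k+\rho\Delta$, where $\bar\mu_k$ depends only on $k$ and
$$\Delta=\theta\gamma^{-j}\beta\alpha^k\big(f_j(\phi_k)(e_1-e_3)+g_j(\phi_k)(e_2-e_3)\big).$$
Skew-symmetry gives
$$m(\bar\mu_k+\rho\Delta,\ \bar\mu_k+\rho\Delta')=\rho\,m(\Delta-\Delta',\bar\mu_k)+\rho^2m(\Delta,\Delta').$$
The two phases occur at times $t=kL+2j$ and $t+1$. Their linear terms cancel, since $-\gamma\cdot\gamma^t+\gamma^{t+1}=0$. Their quadratic terms sum to $\gamma^t(\gamma^2+\gamma)\,m(\Delta,\Delta')$.

Finally, $m(e_1-e_3,e_2-e_3)=\kappa$, and all other times contribute zero. Summing over $j$ and $k$ proves the claim, with
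$$\delta=\alpha^2\gamma^L,\qquad C=(1-\gamma)(\gamma+\gamma^2)\kappa\theta^2\beta^2.\qquad\square$$

Thus unexploitable policies correspond to unexploitable strategies, and a strict binary strategy gives a Condorcet winner.

### A.2 Locking a Program into the Election

A *counter machine* has finitely many instructions and counters, with all counters initially zero. An instruction increments a counter, emits a symbol from a finite alphabet $\Sigma$, or tests a counter. A test follows one edge if the counter is zero. Otherwise it decrements the counter and follows another edge. A machine that has finished loops silently. Counter machines can effectively simulate any algorithm and its output stream (Minsky, 1967).

We encode the run by vectors $u^*_k\in\{0,1\}^N$. There is one bit for each instruction, counter and edge, including an entry edge into the first instruction. Set $u^*_{k,i}=1$ exactly when the integer $\ell_i$ in the table is at least $1$. Brackets denote bits of round $k-1$, and totals run over all rounds before $k$.

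| Bit $i$ | $\ell_i$ |
|---|---|
| entry edge | $1$ minus the total of this bit |
| counter $c$ | total of its increment edges minus total of its decrement edges |
| instruction $q$ | sum of $[d]$ over edges $d$ entering $q$ |
| edge leaving a non-test instruction $q$ | $[q]$ |
| zero edge of a test $q$ on $c$ | $[q]-[c]$ |
| decrement edge of a test $q$ on $c$ | $[q]+[c]-1$ |

By induction, the entry edge is on only in round $0$. The instruction of step $s\ge0$ is on in round $2s+1$, when the counter bits indicate which counters are positive. The edge taken is on in round $2s+2$. No other instruction or edge bit is on.

The indicator $\sigma_k\in\{0,1\}^\Sigma$ of the symbol emitted in round $k$ is therefore a linear function of $u_k^*$. Also, $h_i=2\ell_i-1$ is a linear form in the constant feature and the features of earlier rounds. Along the run,
$$h_i\ge1\ \text{ if }u^*_{k,i}=1,\qquad h_i\le-1\ \text{ if }u^*_{k,i}=0.\tag{3}$$

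Now take finitely many pairs $(f_j,g_j)$ of rational linear forms in $(1,\xi,\sigma_k,v_k,v_{k-1})$, where $v_k\in[0,1]^{n'}$ and $v_{-1}=0$. Substitute the machine's signals $\sigma_k$ for both players in (2). This defines a *driven game* $F(w,w')$ on strategies $w=(\xi,v_0,v_1,\dots)$.

**Lemma 6 (Locking).** *From the machine and these pairs, one can compute a wedge game $G$ on strategies $(u,w)$ and a rational $\delta_0>0$ such that, for all $\delta\le\delta_0$:*

1. *If $F$ has an unexploitable strategy, then the unexploitable strategies of $G$ are exactly the $(u^*,w)$ with $w$ unexploitable in $F$.*
2. *If $w^*$ is strict in $F$, then $(u^*,w^*)$ is strict in $G$.*

*Proof.* Let $z_k=(u_k,v_k)$. In the given pairs, replace $\sigma_k$ by its linear expression in $u_k$. Add the pairs $(Ku_{k,i},h_i)$ for $i\le N$, where
$$D=2\sum_j\|f_j\|_1\|g_j\|_1,\qquad K=2(D+1).$$
The sum defining $D$ is over the given pairs after substitution, and the norms are those of their coefficient vectors. Let $B$ bound the absolute coefficients of all the $h_i$. Choose $\delta_0<1$ with $NB\delta_0/(1-\delta_0)\le\frac12$.

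The added pairs contribute zero when both players use $u^*$, so $G((u^*,w),(u^*,w'))=F(w,w')$.

Consider the coefficient of $u_{k,i}$ in $G((u,w),(u^*,w'))$. The added pair for bit $i$ in round $k$ contributes $K\delta^kh_i$, with $h_i$ evaluated on the run. Added pairs in later rounds contribute at most
$$KNB\,\frac{\delta^{k+1}}{1-\delta}\le\frac{K\delta^k}2$$
in absolute value. The given pairs contribute at most $D\delta^k$ in absolute value. By (3), the coefficient is at least $\delta^k$ when $u^*_{k,i}=1$ and at most $-\delta^k$ when $u^*_{k,i}=0$. Therefore
$$G((u,w),(u^*,w'))\le F(w,w')-\sum_k\delta^k\|u_k-u_k^*\|_1.\tag{4}$$

If $w^*$ is unexploitable in $F$, then (4) with $w'=w^*$ shows that nothing defeats $(u^*,w^*)$. It also shows that every strategy with $u\ne u^*$ loses to it. Any unexploitable strategy thus has the form $(u^*,w)$, and testing it against each $(u^*,w')$ shows that $w$ is unexploitable in $F$.

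If $w^*$ is strict and $w'=w^*$, the right side of (4) is negative unless $(u,w)=(u^*,w^*)$. $\square$

### A.3 The Convex Stack

A *stack stream* assigns one of $\mathsf{idle},\mathsf{push},\mathsf{pop}_0,\mathsf{pop}_1$ to each round and never pops an empty stack. Each pop is *matched* with the most recent push not yet matched.

Fix a rational $\epsilon\in(0,\frac14]$. The *stack system* has variables $(x_k,y_k)\in[0,1]^2$, with $(x_{-1},y_{-1})=(0,0)$. It requires $y_k\le x_k$ in every round, together with the following constraints.

| Round $k$ | Constraints |
|---|---|
| $\mathsf{idle}$ | $x_k=x_{k-1}$ and $y_k=y_{k-1}$ |
| $\mathsf{push}$ | $\epsilon x_{k-1}\le x_k\le1-\epsilon x_{k-1}$ and $y_k=\epsilon^2y_{k-1}+x_k-\epsilon x_{k-1}$ |
| $\mathsf{pop}_0$ | $x_{k-1}=\epsilon x_k$ and $y_{k-1}=\epsilon^2y_k$ |
| $\mathsf{pop}_1$ | $x_{k-1}=1-\epsilon x_k$ and $y_{k-1}=1-2\epsilon x_k+\epsilon^2y_k$ |

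**Lemma 7 (Every Solution Predicts the Pops).** *The stack system of every stack stream has a solution. In every solution, if the push in round $k$ is matched with $\mathsf{pop}_b$, then $|x_k-b|\le\epsilon$.*

*Proof.* Define maps of $[0,1]$ into itself by $T_0p=\epsilon p$ and $T_1p=1-\epsilon p$.

**Existence.** Assign to each push the bit of its matching pop, or $0$ if it has none. If the stack after round $k$ holds $b_1,\dots,b_d$ from bottom to top, set
$$x_k=T_{b_d}\cdots T_{b_1}0,\qquad y_k=x_k^2.$$
Direct substitution verifies every constraint.

**Soundness.** Take any solution. At a push,
$$y_k-x_k^2=\epsilon^2(y_{k-1}-x_{k-1}^2)+(x_k-T_0x_{k-1})(T_1x_{k-1}-x_k),$$
and the last product is nonnegative. At a pop,
$$y_{k-1}-x_{k-1}^2=\epsilon^2(y_k-x_k^2).$$
By induction, $y_k\ge x_k^2$ in every round. Hence
$$Q_k(p):=y_k-2px_k+p^2\ \ge\ (x_k-p)^2.\tag{5}$$
Expanding the constraints gives, for $p\in[0,1]$,
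$$Q_k(T_bp)=\epsilon^2Q_{k-1}(p)+(1-2\epsilon p)\,|x_k-T_bx_{k-1}|\quad\text{at a push, for both }b,\tag{6}$$
$$Q_{k-1}(T_bp)=\epsilon^2Q_k(p)\quad\text{at }\mathsf{pop}_b.\tag{7}$$

Call an interval of rounds *balanced* if all its pushes and pops are matched within it. We claim that if rounds $i+1,\dots,j$ are balanced, then $Q_j\ge Q_i$ on $[0,1]$.

We use induction on the length. The claim holds for an empty interval or one idle round, and it is preserved by concatenation. In the remaining case, round $i+1$ is a push matched with $\mathsf{pop}_b$ in round $j$, and the rounds between them are balanced. Then (7), the induction hypothesis and (6) give
$$\epsilon^2Q_j(p)=Q_{j-1}(T_bp)\ge Q_{i+1}(T_bp)\ge\epsilon^2Q_i(p).$$
This proves the claim.

Now let the push in round $k$ be matched with $\mathsf{pop}_b$ in round $l$. By (5), the claim, (7) and $y_l\le x_l$,
$$\big(x_k-T_b\tfrac12\big)^2\le Q_k\big(T_b\tfrac12\big)\le Q_{l-1}\big(T_b\tfrac12\big)=\epsilon^2\big(y_l-x_l+\tfrac14\big)\le\frac{\epsilon^2}4.$$
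Since $|T_b\frac12-b|=\epsilon/2$, we obtain $|x_k-b|\le\epsilon$. $\square$

The error bound does not depend on the delay $l-k$ or on the number of intervening operations.

### A.4 A Stream That No Program Predicts

**Lemma 8 (The Referee).** *Some algorithm emits a stack stream with infinitely many pushes and the following property. For every total computable $\psi:\mathbb N\to\{0,1\}$, there are infinitely many $n$ such that the $n$-th push is matched with $\mathsf{pop}_{1-\psi(n)}$.*

*Proof.* Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions. The algorithm maintains a set of *defeated* indices and a stack of pairs $(e,n)$, both initially empty. Stage $s=0,1,\dots$ has two steps.

1. For each undefeated $e\le s$ not on the stack, in increasing order, emit $\mathsf{push}$ and store $(e,n)$, where $n$ is the serial number of this push.
2. Find the least $e$, if any, whose stored pair $(e,n)$ has $\varphi_e(n)$ halting within $s$ steps with a value $b\in\{0,1\}$. Remove each pair above it, emitting $\mathsf{pop}_0$. Then remove $(e,n)$, emit $\mathsf{pop}_{1-b}$, and declare $e$ defeated.

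The stack always holds an initial segment of the undefeated indices, increasing from bottom to top. Stage $s$ pushes index $s$, so there are infinitely many pushes.

Suppose that $\varphi_e$ is total and binary but $e$ is never defeated. Its pair is removed only when a smaller index is defeated, which happens at most $e$ times. After some stage, no smaller index is defeated and one pair $(e,n)$ stays on the stack forever. At a sufficiently late stage, $\varphi_e(n)$ is seen to halt, and step 2 defeats an index at most $e$. This is a contradiction.

Thus every total computable $\psi$ is wrong about at least one matched push. If it were wrong about only finitely many, correcting those values would give a computable function that is never wrong. $\square$

### A.5 Proof of the Dichotomy (Theorem 1)

**(a)** If $m(o,o')=r(o)-r(o')$, then (1) is the difference of the two normalized discounted returns for the reward $r\circ\omega$. Unexploitable policies are exactly the policies that maximize this return. A deterministic stationary maximizer exists, and for rational data it is found by linear programming (Puterman, 1994).

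**(b)** Choose a positive rational $\epsilon\le\eta/2$. Let a counter machine emit the stream of Lemma 8, and regard rounds with no emission as idle.

**1. The driven game.** Write the constraints of the stack system as finitely many affine inequalities
$$a_j(x_{k-1},y_{k-1},x_k,y_k)\le0,$$
each attached to one of the four operations. Equalities count as two inequalities, and $y_k\le x_k$ is attached to every operation. Let $\chi_{k,j}$ indicate that the operation of inequality $j$ occurs in round $k$. This is an affine function of $\sigma_k$. Choose a rational $\Lambda$ bounding all the $a_j$ on $[0,1]^4$, and set
$$A_{k,j}=a_j-\Lambda(1-\chi_{k,j}).$$
A sequence $(x,y)$ solves the stack system exactly when every $A_{k,j}\le0$.

Let $v_k=(x_k,y_k,(\lambda_{k,j})_j)$ and use the pairs $(\lambda_{k,j},A_{k,j})$. The driven game is
$$F(w,w')=\sum_{k,j}\delta^k\big[\lambda_{k,j}A_{k,j}(w')-\lambda'_{k,j}A_{k,j}(w)\big].$$
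Lemma 7 provides a solution of the stack system. Together with $\lambda=0$ and any $\xi$, it is unexploitable.

Conversely, suppose that $A_{k,j}(w)>0$ for some $(k,j)$. Let $w'$ solve the system, with $\lambda'_{k,j}=1$ and all other multipliers zero. Then $F(w,w')<0$. So every unexploitable strategy solves the stack system.

**2. The environment.** Apply Lemmas 6 and 5, and let $s^\dagger$ be the choice state of the coordinate $x$. Unexploitable policies exist. For each such policy $\pi^*$, the numbers $\pi^*_{1+kL}(s^\dagger)$ are the $x$-coordinates of a solution of the stack system.

**3. Computable policies fail.** Let $\pi$ be computable, and put $x_k=\pi_{1+kL}(s^\dagger)$. This number is a finite sum of products of action and transition probabilities, divided by the positive rational $\beta\alpha^k$. It can therefore be approximated to any accuracy, uniformly in $k$. The round $k(n)$ of the $n$-th push is also computable.

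Compute a rational within $\epsilon$ of $x_{k(n)}$. Set $\psi(n)=1$ if it exceeds $\frac12$, and $\psi(n)=0$ otherwise. By Lemma 8, for infinitely many $n$ the $n$-th push is matched with $\mathsf{pop}_b$, where $b=1-\psi(n)$. For these $n$,
$$|x_{k(n)}-b|\ge\tfrac12-\epsilon.$$
By Lemma 7, the corresponding probability of every unexploitable policy is within $\epsilon$ of $b$. The two probabilities differ by at least $\frac12-2\epsilon\ge\frac12-\eta$. $\square$

### A.6 Proofs for Condorcet Winners

**Proof of Theorem 2.** Given $e$, construct a machine that simulates $\varphi_e(e)$ and emits the result once if it is $0$ or $1$. Use the single pair $(\xi,\ \sigma_k[1]-\sigma_k[0])$, with no variables $v_k$. The driven game is
$$F(\xi,\xi')=(\xi-\xi')\sum_k\delta^k\big(\sigma_k[1]-\sigma_k[0]\big).$$
If $\varphi_e(e)=b\in\{0,1\}$, then $\xi=b$ is strict. Lemmas 6 and 5 construct a CO-MDP from $e$, and in this case it has a Condorcet winner with first action $b$.

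Suppose that a terminating algorithm outputs action $\psi(e)$ on this CO-MDP. Then $\psi$ is total and computable, so $1-\psi=\varphi_e$ for some $e$. On that instance the winner begins with $1-\psi(e)$, and the algorithm is wrong. $\square$

**Proof of Theorem 3.** Given a Turing machine, construct a counter machine that emits one symbol if it halts and nothing otherwise. Let $v_k=(x_k,y_k)$ and use the pairs
$$(\xi,1),\qquad(x_k,y_k),\qquad(x_k,-\tfrac12),\qquad(y_k,\sigma_k-\tfrac12).$$
The driven game is $(\xi-\xi')/(1-\delta)+\sum_k\delta^kF_k$, where
$$F_k=x_ky'_k-y_kx'_k-\tfrac12(x_k-x'_k)+(\sigma_k-\tfrac12)(y_k-y'_k).$$
The summands involve disjoint variables, and an opponent can copy a strategy in all but one of them. A strategy is therefore unexploitable exactly when it is unexploitable in every summand.

If $\sigma_k=0$, the payoff against $(0,0)$ is $-(x_k+y_k)/2$, so $(0,0)$ is strict in $F_k$. If $\sigma_k=1$, then
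$$F_k=(x_k-\tfrac12)(y'_k-\tfrac12)-(y_k-\tfrac12)(x'_k-\tfrac12).$$
The point $(\frac12,\frac12)$ ties with everything, and any other $(x_k,y_k)$ loses to $(y_k,1-x_k)$.

If the Turing machine never halts, the binary strategy $\xi=1$, $v=0$ is strict. Lemmas 6 and 5 then give a Condorcet winner. If it halts, unexploitable strategies exist and each has a coordinate equal to $\frac12$, so every deterministic policy is exploitable. Distinguishing the two cases would decide the halting problem. $\square$

### A.7 Proof of Proposition 4

The probabilities $d_t(s,a)=\Pr(s_t=s,a_t=a)$ are nonnegative and satisfy
$$\sum_ad_0(s,a)=\mathbf 1[s=s_0],\qquad\sum_ad_{t+1}(s,a)=\sum_{s',a'}P(s\mid s',a')\,d_t(s',a').$$
Conversely, every nonnegative solution, called a *flow*, is realized by the Markov policy with action probabilities proportional to $d_t(s,\cdot)$. The margin (1) is bilinear in flows, and times $t\ge T$ contribute at most $\gamma^T$ in absolute value.

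The game truncated to $T$ steps is a skew-symmetric bilinear game on a polytope, so it has value zero. Dualizing the opponent's minimization gives a linear program of size polynomial in $T$ and the input. Any extension of its solution loses by at most $\gamma^T$. Taking $T=\lceil\ln(1/\varepsilon)/(1-\gamma)\rceil$ proves part 2. A coordinatewise convergent subsequence of these flows, as $T\to\infty$, proves part 1.

For part 3, let $\mathcal D_T$ be the set of $T$-step flows whose truncated margin against every flow is at least $-\gamma^T$. For $T=1,2,\dots$, use linear programming to look for an action $a$ with
$$\min_{d\in\mathcal D_T}d_0(s_0,a)>\tfrac12,$$
and output it when found. The set $\mathcal D_T$ contains the winner's truncated flow, so any output is correct.

If the search never stopped, each $\mathcal D_T$ would contain a flow giving the winner's first action probability at most $\frac12$. Extensions of these flows lose by at most $2\gamma^T$. A subsequential limit would be unexploitable and inequivalent to the winner, which is impossible. $\square$

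## B An Additional Counterexample: Local and Global Margins

Use the ranking High $\succ$ Medium $\succ$ Low. The initial state leads with equal probability to a decision state and to an absorbing Low state. The initial and decision states are both Low. At the decision state, action $0$ leads to an absorbing Medium state. Action $1$ leads to an absorbing High state with probability $3/5$, and to the absorbing Low state otherwise.

**Local Evaluation:** Action $1$ wins the election at the decision state, by $3/5$ to $2/5$.

**Global Evaluation:** From time $2$ onward, action $0$ gives Medium and Low with probability $1/2$ each. Action $1$ gives High with probability $3/10$ and Low with probability $7/10$. The margin of the first policy over the second is
$$\gamma^2\Big(\frac12\cdot\frac7{10}-\frac3{10}\Big)=\frac{\gamma^2}{20}>0.$$
Every policy is a mixture of these two. Action $0$ is therefore the Condorcet winner, although local dynamic programming selects action $1$.

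## References

S. Akshay, K. Chatterjee, T. Meggendorfer, and Đ. Žikelić. MDPs as distribution transformers: Affine invariant synthesis for safety objectives. arXiv:2305.16796, 2023.

Anonymous. RL without rewards: A social choice approach to intermediate preferences in context-ordinal MDPs. Manuscript under review, n.d.

M. Boldrin and L. Montrucchio. On the indeterminacy of capital accumulation paths. *Journal of Economic Theory*, 40(1):26–39, 1986.

J. Colaço Carr, P. Panangaden, D. Precup, and B. Van Roy. Reinforcement learning with pairwise preferences in long-term decision problems. arXiv:2606.00367, 2026.

J. Dargaj and J. G. Simonsen. A complete characterization of infinitely repeated two-player games having computable strategies with no computable best response under limit-of-means payoff. arXiv:2005.13921, 2020.

P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Review of Economic Studies*, 51(4):683–692, 1984.

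R. M. Friedberg. Two recursively enumerable sets of incomparable degrees of unsolvability. *Proceedings of the National Academy of Sciences*, 43(2):236–238, 1957.

B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.

I. Gemp, C. Qian, M. Lanctot, and K. Larson. Nash without numbers: A social choice approach to mixed equilibria in context-ordinal games. arXiv:2605.07996, 2026.

X. Jiang, L.-H. Lim, Y. Yao, and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Mathematical Programming*, 127:203–244, 2011.

V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, pp. 159–175. Academic Press, 1972.

J. Löfberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.

O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147:5–34, 2003.

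M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

A. A. Muchnik. On the unsolvability of the problem of reducibility in the theory of algorithms. *Doklady Akademii Nauk SSSR*, 108:194–197, 1956.

J. H. Nachbar and W. R. Zame. Non-computable strategies and discounted repeated games. *Economic Theory*, 8:103–122, 1996.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

M. O. Rabin. Effective computability of winning strategies. In *Contributions to the Theory of Games III*, pp. 147–157. Princeton University Press, 1957.

L. Shani, A. Rosenberg, A. Cassel, et al. Multi-turn reinforcement learning with preference human feedback. *Advances in Neural Information Processing Systems*, 37, 2024.

Y. Wu, L. Viano, Y. Chen, Z. Zhu, K. Antonakopoulos, Q. Gu, and V. Cevher. Multi-step alignment as Markov games: An optimistic online mirror descent approach with convergence guarantees. arXiv:2502.12678, 2025.
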